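# Plain SGD on quadratic neural networks: exact risk curves up to the largest stable step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting risk of unmodified online SGD on a two-layer quadratic network whose teacher and student widths are $r\asymp m\asymp d^\beta$, $\beta\in(0,1)$. For second-layer coefficients $j^{-\alpha}$ with $\alpha<1/2$, Ben Arous, Erdogdu, Vural and Wu proved that SGD on the Stiefel manifold, followed by fine-tuning, learns from $dr^{1+\alpha}\,\mathrm{polylog}\,d$ samples. They conjectured that plain SGD has the same risk scaling and that the factor $r^\alpha$ is unnecessary. We prove both statements. Plain SGD reaches any small fixed excess risk with $O(dr\log(d/r))$ samples, and this order is necessary for stable constant step sizes. We also find the exact risk curve for step sizes up to an explicit threshold of order $1/d$, above which the risk blows up. At this scale the limit differs from gradient flow: the noise soft-thresholds the teacher spectrum at a level set by the current risk. For a noiseless isotropic teacher and $m=r$, the best stable step size has the sharp sample threshold $\frac{1+\sqrt2}{4}\,dr\log(d/r)$.

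## 1 Introduction

Consider data produced by a quadratic teacher network,
$$y=\frac1{\|\Lambda\|_F}\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-1\big)+\zeta,\qquad x\sim\mathcal N(0,I_d).\tag{1.1}$$
The $\theta_j$ are orthonormal, $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_r>0)$, and $\zeta$ is independent centered sub-Gaussian noise with a fixed law and variance $\sigma^2$. A student with $m$ quadratic neurons is trained on one fresh sample per step.

**Sample complexity at extensive width.** The closest earlier result is Theorem 2 of Ben Arous, Erdogdu, Vural and Wu [BEVW], for $\lambda_j=j^{-\alpha}$. Their algorithm orthonormalizes the weights after each step and refits the radial part at the end. With a small enough step size, its risk follows that of population gradient flow. Their Section 4 conjectures a positive answer to the following question.

> **Q1:** Does plain SGD have the same risk scaling, and do about $dr$ samples suffice for every $\alpha<1/2$?

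**Beyond gradient flow.** In the gradient flow regime, a larger step size always saves samples. The best step size therefore lies outside that regime.

> **Q2:** How large can the step size be, and what is the risk curve when gradient noise matters?

### 1.1 Our Contributions

1. Theorem 1 gives the limiting risk and alignment of plain SGD below the step size $\eta_*=4/(d\sqrt{1+\sigma^2/2})$, and proves blow-up above it. It allows general spectra, including all power laws with $\alpha<1/2$.
2. Corollaries 1 and 2 give matching upper and lower bounds on the number of samples, with the exact constant in the isotropic case.
3. Theorem 2 proves the conjecture on plain SGD in the other regime of [BEVW], where $\alpha>1/2$ and $m$ is fixed.

| Decay | Result | Algorithm | Step size | Samples |
|---|---|---|---|---|
| $\alpha<1/2$ | [BEVW] | Stiefel, fine-tuning | $1/(dr^\alpha\log^{20}d)$ | $dr^{1+\alpha}\log^{21}d$ |
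| $\alpha<1/2$ | Theorem 1 | plain SGD | up to $\eta_*$ | $\Theta(dr\log\frac dr)$ for fixed accuracy; $\omega(dr\log\frac dr)$ for accuracy $o(1)$ |
| $\alpha>1/2$ | [BEVW] | Stiefel, fine-tuning | $1/(d\,\mathrm{polylog}\,d)$ | $d\,\mathrm{polylog}\,d$ |
| $\alpha>1/2$ | Theorem 2 | plain SGD | $o(1/d)$ | $\omega(d\log d)$ |

### 1.2 Additional Related Works

**SGD at critical step size.** For finitely many neurons, the noise correction to the limiting equations goes back to Saad and Solla [SS]; see [BGJ, CPPS] for limit theorems. That it lowers the stationary overlap is known for online PCA [WML]. Escape times for quadratic networks of fixed width are studied in [AKLS, B+]. We need a growing number of statistics over a diverging time horizon.

**Wide teachers.** Gradient flow for quadratic networks is analyzed in [MBB24, MBB26], and SGD for higher information exponents in [RNWL]. Equations for SGD at proportional width and vanishing learning rate are derived in [ZBG] under a closure assumption. Statistical scaling laws appear in [DKLM, G+]. In [G+], weight decay produces a spectral thresholding that resembles the one produced here by gradient noise.

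## 2 Background and Problem Setting

### 2.1 Student-teacher Setting

We keep the model, loss and Gaussian initialization of [BEVW]. Write
$$a_j=\frac{\sqrt m\,\lambda_j}{\|\Lambda\|_F},\qquad A=\sum_ja_j\theta_j\theta_j^\top,\qquad H=xx^\top-I,$$
with $a_j=0$ for $j>r$. The student with weights $W\in\mathbb R^{d\times m}$ outputs $\hat y=m^{-1/2}\,\mathrm{Tr}(WW^\top H)$. For matrices of any size we use
$$\mathrm{tr}=\tfrac1m\mathrm{Tr},\qquad\langle U,U'\rangle=\mathrm{tr}\,U^\top U',\qquad\|U\|^2=\langle U,U\rangle,$$
so $\|A\|=1$. A scalar in a matrix expression stands for a multiple of the identity.

**Assumption 1.** We have $r\asymp m\asymp d^\beta$ with $\beta\in(0,1)$, and $a_1\le m^{1/2-c_0}$ for some $c_0>0$. The step functions $u\mapsto a_{\lceil um\rceil}$ converge in $L^2(0,\infty)$ to a nonincreasing function $a$.

If $\lambda_j=j^{-\alpha}$ with $\alpha\in[0,1/2)$ and $m/r\to\varphi\in(0,\infty)$, the assumption holds with
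$$a(u)=\sqrt{1-2\alpha}\;\varphi^{1/2-\alpha}\,u^{-\alpha}\,\mathbf 1\{u\le1/\varphi\}.\tag{2.1}$$

### 2.2 Training Objective

Online SGD on the loss $\frac1{16}(y-\hat y)^2$ reads
$$W_{t+1}=W_t+\frac{\eta}{4\sqrt m}\,(y-\hat y)\,HW_t,\qquad (W_0)_{ij}\overset{iid}\sim\mathcal N(0,1/d).\tag{SGD}$$
The risk is $\mathcal R_t=\|A-W_tW_t^\top\|^2$, so that $\mathbb E(y-\hat y)^2=2\mathcal R_t+\sigma^2$. The alignment $\mathcal A_t(j)$ is the squared norm of the projection of $\theta_j$ onto the column space of $W_t$. Put
$$\kappa_d=\frac{\eta d}8,\qquad\nu=1+\frac{\sigma^2}2,\qquad\kappa_*=\frac1{2\sqrt\nu},\qquad L=\log\frac dm.$$
We always assume $\eta\ge d^{-O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$.

## 3 Continuous Dynamics: The Limiting Risk Curve

Fix $\kappa\in[0,\kappa_*)$. For $z>0$ and $\mu\ge0$ define
$$\mathsf R(z,\mu)=1+\mu^2-\int_0^1(a(u)-\mu)_+^2\,\mathbf 1\{a(u)>z\}\,du.$$
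This will be the risk when the features stronger than $z$ have been learned and the noise level is $\mu$. Let $\hat\mu(z)$ be the root in $[0,\sqrt\nu]$ of
$$\mu=\kappa\big(\mathsf R(z,\mu)+\sigma^2/2\big).\tag{3.1}$$
The right side minus the left is convex in $\mu$, nonnegative at $0$ and negative at $\sqrt\nu$. Hence the root is unique. It is nondecreasing in $z$, with supremum
$$\mu^\circ=\frac{2\kappa\nu}{1+\sqrt{1-4\kappa^2\nu}}.$$

**Proposition 1.** Exactly one nonincreasing function $\ell:(0,\infty)\to(0,\infty)$ satisfies
$$\int_0^\tau\big(\ell(\tau)-\hat\mu(\ell(\tau'))\big)_+\,d\tau'=1\quad\text{for all }\tau>0.\tag{3.2}$$
It is continuous and strictly decreasing, and $1/\tau\le\ell(\tau)\le1/\tau+\mu^\circ$. It reaches a level $z>\mu^\circ$ at time
$$\tau=\frac1z\exp\int_z^\infty\frac{\hat\mu(w)\,dw}{w\,(w-\hat\mu(w))}.\tag{3.3}$$

Set $\mu^\star(\tau)=\hat\mu(\ell(\tau))$ and $\mathcal R^\star(\tau)=\mathsf R(\ell(\tau),\mu^\star(\tau))$. Call $\tau$ *regular* if $\{a=\ell(\tau)\}$ has measure zero. All but countably many $\tau$ are regular, and all are regular in (2.1) when $\alpha>0$.

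## 4 Discrete Dynamics: Plain Online SGD

**Theorem 1.** Suppose Assumption 1 holds and $\kappa_d\to\kappa<\infty$. If $\kappa<\kappa_*$ and $\eta n/(mL)\to\tau$ for a regular $\tau$, then:

1. **Risk curve.** $\mathcal R_n=\mathcal R^\star(\tau)+o(1)$, and $\min_{t\le n}\mathcal R_t\ge\min(1,\mathcal R^\star(\tau))-o(1)$.
2. **Alignment.** Unless $a$ equals a positive constant on a neighborhood of $u=1$,
$$\frac1m\sum_{j\le m\wedge r}\Big|\mathcal A_n(j)-\Big(1-\frac{\mu^\star(\tau)}{a_j}\Big)\mathbf 1\{a_j>\ell(\tau)\}\Big|=o(1).$$

Each $o(1)$ is below any fixed tolerance w.o.p. If instead $\kappa>\kappa_*$, then:

3. **Blow-up.** There is $s_*=s_*(\kappa,\sigma)$ such that, for every fixed $K$, w.o.p. the risk exceeds $K$ within $s_*m/\eta$ steps.

**Corollary 1.** In the setting (2.1), let $\mathcal R_{\rm opt}=(1-\varphi^{1-2\alpha})_+$ be the best limiting risk at width $m$.

- If $\eta=o(1/d)$, then $\mathcal R^\star(\tau)=1-\int_0^1a^2\,\mathbf 1\{\tau a>1\}$. This is the gradient flow curve of [BEVW]. It equals $\mathcal R_{\rm opt}$ for large $\tau$.
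- For small fixed $\epsilon$ and $\eta=\epsilon/(\nu d)$, w.o.p. the risk is at most $\mathcal R_{\rm opt}+\epsilon$ after $C_{\alpha,\varphi}\,\nu\,\epsilon^{-1}dr\log(d/r)$ samples.
- For each $\epsilon>0$ there is $c>0$ such that, for every $\kappa<\kappa_*$, w.o.p. the risk exceeds $1-\epsilon$ during the first $c\,dr\log(d/r)$ steps.

**Corollary 2 (isotropic setting).** Let $\alpha=\sigma=0$, $\varphi\ge1$, $0<\kappa<1/2$ and $n\sim c\,dr\log(d/r)$. Then
$$\mathcal R_n\to\begin{cases}1+(\mu^\circ)^2,&0<c<c(\kappa),\\0,&c>c(\kappa),\end{cases}\qquad c(\kappa)=\frac{\varphi}{8\kappa(\sqrt\varphi-\mu^\circ)}.$$
The minimum of $c(\kappa)$ is $\frac{1+\sqrt{1+\varphi}}4$, attained at $\eta=\frac4d\sqrt{\frac{\varphi}{1+\varphi}}$.

**Theorem 2 (light tails).** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1/2$, let $r\asymp d^\beta$, fix $m$, and let $\eta=o(1/d)$. Write $a_j^\infty=\lim_da_j$. Suppose $\eta n/(mL)\to\tau>0$ with $\tau a_j^\infty\ne1$ for all $j$, and put $k=\#\{j\le m:\tau a_j^\infty>1\}$. Then, in probability,
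$$\Big\|W_nW_n^\top-\sum_{j\le k}a_j\theta_j\theta_j^\top\Big\|\to0,\qquad\mathcal A_n(j)\to\mathbf 1\{j\le k\}\quad(j\le m).$$

## 5 Overview of Proof Techniques

Let $M$ be the projection of $W$ onto the teacher span, and define
$$Q=W^\top W,\quad B=Q-M^\top M,\quad X=MM^\top,\quad V=AM-MQ,\quad p=\mathrm{tr}\,Q,\quad\mu=\kappa_d(\mathcal R+\sigma^2/2).$$
In the time $s=\eta t/m$, the drifts are approximately
$$\dot M=\tfrac12V,\qquad\dot B=\tfrac12\big(Q(\mu-B)+(\mu-B)Q\big).$$
So $B$ relaxes to $\mu$, and feature $j$ grows at rate $a_j-\mu$ from a floor of order $m/d=e^{-L}$. This suggests (3.2). The proof has three parts.

1. **Damped concentration (Appendix A).** The variance of the noise in $B$ is proportional to the damping $Q$. This gives operator norm control without a loss of $a_1\asymp r^\alpha$.
2. **Stability (Appendix B).** The risk and the noise level drive each other. An exact identity keeps the feedback gain $2\kappa_dp$ below one when $\kappa<\kappa_*$. We deduce that the risk is almost monotone.
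3. **Emergence (Appendices C and D).** The noise is as large as the initial overlaps, so we do not track them. A log-determinant bounds the time integral of $\mathrm{tr}\,X$ from below, and this matches a coordinatewise upper bound.

## 6 Conclusion

Plain SGD needs neither a constraint nor fine-tuning in either regime of [BEVW]. At extensive width it has an explicit risk curve up to its stability threshold.

Some limits remain. The alignment statement in Theorem 1 is averaged over features, whereas [BEVW] treat each feature. The lower bound concerns (SGD), not arbitrary estimators. We do not treat $\alpha=1/2$, $\kappa=\kappa_*$, or light tails with $\kappa>0$.

## A Preliminaries for Proofs

**Notation.** We use the variables of Section 5, in coordinates where $\theta_j$ is the $j$th basis vector. Put
$$e=y-\hat y,\qquad h=\frac\eta{4\sqrt m},\qquad\Delta=\frac\eta m,\qquad\rho=\frac md,\qquad\text{so}\quad h^2=\frac{\Delta\kappa_d}{2d}.$$
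The symbol $\delta$ denotes a one-step increment, so $\delta W=heHW$. Step $t$ occurs at time $s=\Delta t$. Processes are constant between steps, so time integrals are sums. We fix $T$ and work on $s\le TL$.

Expectations are conditional on the past unless stated otherwise. A random variable $\xi$ *has size $z$* if $\mathbb E|\xi|^i\le C_iz^i$ for every $i$. The symbol $\varepsilon$ stands for $d^{-c}$, where $c>0$ may decrease from line to line. It absorbs constants and powers of $L$.

Fix $K>\nu+3$ and put $\bar a=m^{(1-c_0)/2}$. Let $\mathcal T$ be the first time at which $\mathcal R>K$, or $\|Q\|_{\rm op}>\bar a$, or $s\ge TL$. Before $\mathcal T$, the quantities $p\le\|Q\|$ and $\mu$ are bounded, and $e$ has size $1$.

We use four standard facts.

**(F1)** By Gaussian hypercontractivity, a vector-valued polynomial $F(x)$ of bounded degree has size $\mathbb E|F|$. For fixed matrices,
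$$\mathbb E\|U^\top HU'\|_F^2=\|U\|_F^2\|U'\|_F^2+\|U^\top U'\|_F^2,\qquad\mathbb E(\mathrm{Tr}\,HU)^2\le2\|U\|_F^2.$$

**(F2)** For a quartic polynomial $F\ge0$, we have $\mathbb E[e^2F]\ge c\,\mathcal R\,\mathbb EF$. To see this, let $e_0=e-\zeta$, so that $\mathbb E[e^2F]\ge\mathbb E[e_0^2F]$. Paley–Zygmund and (F1) give $\mathbb P(F\ge\mathbb EF/2)\ge c$. The inequality of [CW] for quadratics gives $\mathbb P(|e_0|\le u\sqrt{\mathcal R})\le C\sqrt u$. Take $u$ small.

**(F3)** If adapted scalar increments have size $\varepsilon\sqrt\Delta$, then w.o.p. their centered partial sums stay $O(\varepsilon)$. This follows from the Burkholder and Markov inequalities.

**(F4)** The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$ [Ver, Corollary 5.35]. So at time $0$, w.o.p., $\|Q-1\|_{\rm op}+\|B-1\|_{\rm op}\le\varepsilon$, $\max_jX_{jj}\le2\rho$, and $\mathcal R=2+o(1)$.

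**Lemma 1.** Let $P$ be the identity or the projector orthogonal to the teacher span, and let $Q^P=W^\top PW$. Before $\mathcal T$,
$$\mathbb E\,\delta W=\tfrac\Delta2(A-WW^\top)W,\qquad\Delta(\mu-\varepsilon)Q\preceq\mathbb E\,\delta W^\top P\,\delta W\preceq\Delta(\mu+\varepsilon)Q.$$
Also $\mathbb E(\delta Q^P)^2\preceq C\Delta\rho\,Q$, and $\|\delta Q^P\|_F$ has size $\sqrt{\Delta\rho m}$. These last two bounds hold for every orthogonal projector $P$ and use only that $p$ and $\mathcal R$ are bounded.

*Proof.* The first identity follows from $\mathbb E[eH]=2m^{-1/2}(A-WW^\top)$.

Fix a vector $v$ and put $w=Wv$. Then
$$|PHw|^2=|Px|^2\langle x,w\rangle^2-2\langle x,w\rangle\langle x,Pw\rangle+|Pw|^2.$$
This differs from $d\langle x,w\rangle^2$ by a term of size $(r+\sqrt d)|w|^2$. Wick's formula gives
$$\mathbb E[e^2\langle x,w\rangle^2]=(2\mathcal R+\sigma^2)|w|^2+\tfrac8m|(A-WW^\top)w|^2.$$
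The last term is at most $8\bar a^2|w|^2/m\le\varepsilon|w|^2$. Multiplying by $h^2d=\Delta\kappa_d/2$ proves the second claim.

Finally, $\delta Q^Pv=he(W^\top PHw+W^\top HPw)+h^2e^2W^\top HPHw$ has size $(h+h^2d)\sqrt m\,|w|\le C\sqrt{\Delta\rho}\,|w|$. This gives the third claim, and summing over a basis gives the fourth. ∎

Define the drifts
$$\dot Q:=M^\top AM-Q^2+\mu Q=\tfrac12(M^\top V+V^\top M)+\tfrac12\big(Q(\mu-B)+(\mu-B)Q\big),\tag{A.1}$$
$$b:=-2\|(A-WW^\top)W\|^2+2\mu\|Q\|^2=-2\|V\|^2+2\,\mathrm{tr}\,Q^2(\mu-B).\tag{A.2}$$
Before $\mathcal T$ we have $b\le C$ and $\mathrm{tr}|\dot Q|\le C$.

**Lemma 2.** W.o.p., for all $s\le\mathcal T$,
$$\mathcal R(s)=\mathcal R(0)+\int_0^sb+O(\varepsilon),\qquad p(s)=p(0)+\int_0^s\mathrm{tr}\,\dot Q+O(\varepsilon).$$

*Proof.* From
$$\mathcal R=1-2\,\mathrm{tr}\,AX+\|Q\|^2\tag{A.3}$$
we get
$$\delta\mathcal R=-4\langle(A-WW^\top)W,\delta W\rangle+2\,\mathrm{tr}(Q\,\delta W^\top\delta W)-2\,\mathrm{tr}(\delta W^\top A\,\delta W)+\|\delta Q\|^2.$$
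By (F1), Lemma 1 and $\mathrm{Tr}A\le Cm$, the four terms have sizes $h$, $\Delta$, $\Delta\rho$ and $\Delta\rho$. The first two have total mean $\Delta(b+O(\varepsilon))$. Apply (F3). The claim for $p$ follows directly from Lemma 1 and (F3). ∎

The next lemma adds damping to Tropp's proof of the matrix Freedman inequality. It uses the consequence $\mathbb E\,\mathrm{Tr}\,e^{Z+\xi}\le\mathrm{Tr}\,e^{Z+\log\mathbb Ee^\xi}$ of Lieb's theorem, valid for fixed symmetric $Z$ and random symmetric $\xi$ [Tro].

**Lemma 3.** Fix $\varepsilon=d^{-c}$. Let $Y_t,P_t$ be adapted symmetric $m\times m$ matrices with $Y_0\preceq\varepsilon$. Put $\Gamma_t=1-\frac\Delta2P_t$ and $\xi=Y_{t+1}-\mathbb EY_{t+1}$. Suppose that before a stopping time $\mathcal T'\le\mathcal T$,
$$0\preceq P_t\preceq m,\qquad\mathbb EY_{t+1}\preceq\Gamma_tY_t\Gamma_t+\varepsilon\Delta P_t,\qquad\mathbb E\xi^2\preceq\varepsilon^2\Delta P_t,$$
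and $\|\xi\|_{\rm op}$ has size $\varepsilon^2$. Then w.o.p. $Y_t\preceq\varepsilon\log^2d$ up to and including $\mathcal T'$.

*Proof.* Let $Z_t=Y_t/\varepsilon-3$. Since $1-\Gamma_t^2\succeq\frac34\Delta P_t$,
$$Z_{t+1}\preceq\Gamma_tZ_t\Gamma_t-\Delta P_t+\xi/\varepsilon.$$
Let $\xi'=\xi\mathbf 1\{\|\xi\|_{\rm op}\le\varepsilon\}$. By the size bound, w.o.p. $\xi'=\xi$ at every step, and $\|\mathbb E\xi'\|_{\rm op}\le\varepsilon\Delta/d$. Using $e^u\le1+u+u^2$ on $[-1,1]$, we get $\log\mathbb Ee^{\xi'/\varepsilon}\preceq\Delta P_t+\Delta/d$.

Next, $\mathrm{Tr}\,e^{\Gamma Z\Gamma}\le\mathrm{Tr}\,e^Z+\mathrm{Tr}(1-\Gamma^2)$. Indeed, for a unit eigenvector $v$ of $\Gamma Z\Gamma$, Jensen's inequality gives $e^{\langle\Gamma v,Z\Gamma v\rangle}\le\langle\Gamma v,e^Z\Gamma v\rangle+1-|\Gamma v|^2$, and we sum over $v$.

Let $S_t=\mathrm{Tr}\,e^{Z_t}$, set to zero after $\mathcal T'$ and from the first truncation on. The bounds above give $\mathbb ES_{t+1}\le e^{\Delta/d}(S_t+\Delta m^2)$. So the unconditional mean of $S_t$ is at most $d^3$. Markov's inequality and a union bound over the $d^{O(1)}$ steps finish the proof. ∎

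From now on $\Gamma_t=1-\frac\Delta2Q_t$. With $b_\pm$ the positive and negative parts of $b$, define positive semidefinite matrices by
$$D^\pm_{t+1}=\Gamma_tD_t^\pm\Gamma_t+\Delta\kappa_d(b_t)_\pm,\qquad D_0^\pm=(\mu_0-1)_\pm.\tag{A.4}$$

**Lemma 4.** W.o.p., for all $s\le\mathcal T$ and $j\le r$:

- (a) $\|\mu-B-D^++D^-\|_{\rm op}\le\varepsilon$.
- (b) $(1+s)^{-1}-\varepsilon\preceq Q\preceq a_1+C$. In particular, $\|Q\|_{\rm op}$ never triggers $\mathcal T$.
- (c) $X_{jj}(s)\le CL\rho\exp\int_0^s(a_j-\lambda_{\min}(Q))_+$.

*Proof.* In (a) and (b) we apply Lemma 3. Its noise hypotheses follow from Lemma 1, and its initial condition from (F4). Terms of order $\Delta^2$ are absorbed because $\Delta\bar a^2\le\eta$.

(a) Put $\bar\mu=\mu_0+\kappa_d\int_0^sb$. Stop also if $|\mu-\bar\mu|>\varepsilon$, which w.o.p. does not occur by Lemma 2. By Lemma 1, $\mathbb EB_{t+1}$ equals $\Gamma B\Gamma+\bar\mu(1-\Gamma^2)$ up to $\pm\varepsilon\Delta Q$. So for $Y=\pm(B-\bar\mu+D^+-D^-)$ we have $\mathbb EY_{t+1}\preceq\Gamma Y_t\Gamma+\varepsilon\Delta Q$. Take $P=Q$.

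(b) For $Y=Q-a_1-C$ with $C$ large, $\mathbb E\,\delta Y\preceq-\Delta QY$. Take $P=Q$. For the lower bound, let $g=(1+s)^{-1}$, $Y=g-Q$ and $P=g+Q$. Since $\mathbb E\,\delta Q\succeq-\Delta Q^2$, we have $\mathbb E\,\delta Y\preceq-\Delta PY+\Delta^2g$.

(c) The increment
$$\delta X_{jj}=2he\,\theta_j^\top HWW^\top\theta_j+h^2e^2|W^\top H\theta_j|^2$$
has mean at most $\Delta(a_j-\lambda_{\min}(Q))X_{jj}+C\Delta\rho$ and size $h\sqrt{\bar aX_{jj}}+\Delta\rho$. By concavity, $\delta\log(L\rho+X_{jj})\le\delta X_{jj}/(L\rho+X_{jj})$. The right side has mean at most $\Delta(a_j-\lambda_{\min}(Q))_++C\Delta/L$ and size $\sqrt{\Delta\bar a/m}+\Delta$. Apply (F3) and (F4). ∎

## B Stability and Monotonicity of the Risk

We work on the events above. Let $q$ solve
$$q'=q\big(\kappa(\nu+q^2)-q\big),\qquad q(0)=1.$$
If $\kappa>\kappa_*$, then $q$ blows up at a finite time $s_*$. If $\kappa<\kappa_*$, the bracket is positive on $[0,\mu^\circ)$ and negative on $(\mu^\circ,\sqrt\nu]$. Then $q$ tends monotonically to $\mu^\circ$, and $q^2\le\nu$.

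**Lemma 5.** Fix $s_0$ before any blow-up of $q$. Uniformly for $s\le s_0\wedge\mathcal T$,
$$\mathcal R=1+q^2+o(1),\qquad b\le(q^2)'+o(1).$$

*Proof.* For any $z$, Lemma 4(c) gives $\mathrm{tr}\,AX\le\|A\mathbf 1\{A>z\}\|\,\|X\|+CzL\rho e^{zs_0}$. By the $L^2$ convergence in Assumption 1, $\mathrm{tr}\,AX=o(1)$.

Write $v=\|Q\|^2\ge p^2$. By Lemma 4(b), $p$ is bounded below. Cauchy–Schwarz against $W$ gives $\|(A-WW^\top)W\|^2\ge(v-\mathrm{tr}\,AX)^2/p$. Therefore
$$\mathcal R=1+v+o(1),\qquad b\le2v(\mu-v/p)+o(1),\qquad\mathrm{tr}\,\dot Q=p(\mu-v/p)+o(1).$$
Lemma 2 now gives $v-p^2\le o(1)+\int_0^s2\mu\,(v-p^2)$. By Gronwall's inequality, $v=p^2+o(1)$. So $p$ solves the integral equation for $q$ up to $o(1)$. A second use of Gronwall gives $p=q+o(1)$, and both claims follow. ∎

*Proof of Theorem 1(3).* Choose $s_0<s_*$ with $q(s_0)^2>K$. If the risk stayed at most $K$ until $s_0$, then $\mathcal T>s_0$, and Lemma 5 would give $\mathcal R(s_0)>K$. ∎

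For the rest of Appendices B–D, $\kappa<\kappa_*$.

**Proposition 2.** W.o.p. $\mathcal T\ge TL$ and the following holds. For each $\vartheta>0$ there is $s_0$ such that, for large $d$ and $s_0\le s\le s'\le TL$,
$$\mathcal R(s')\le\mathcal R(s)+\vartheta,\qquad B(s)\succeq\mu(s)-\vartheta,\qquad\int_{s_0}^{TL}\big(\|V\|^2+\mathrm{tr}\,Q(B-\mu)^2\big)\le C.$$

*Proof.* **Step 1: the feedback gain.** Equations (A.1) and (A.3) give the identity
$$2\,\mathrm{tr}\,\dot Q=\nu-\|Q\|^2-(1-2\kappa_dp)(\mathcal R+\sigma^2/2).$$
This is nonpositive when $\sqrt\nu\le p\le1/(2\kappa_d)$. Since $2\kappa\sqrt\nu<1$, Lemma 2 applied to excursions above $\sqrt\nu$ gives $p\le\sqrt\nu+o(1)$. So there is a fixed $\gamma>0$ with
$$2\kappa_d(p+\gamma)\le1-\gamma.\tag{B.1}$$

**Step 2: dissipation.** Write $D=D^+$. By (A.2) and Lemma 4(a),
$$b\le-2\|V\|^2+2\,\mathrm{tr}\,Q^2D+\varepsilon.\tag{B.2}$$
Define
$$\mathcal J(s)=\int_{s_0}^s\mathrm{tr}\,Q^2D,\qquad\mathcal D=\|V\|^2+\mathrm{tr}\,Q(D^+)^2+\mathrm{tr}\,Q(D^-)^2.$$
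Work until $\mathcal T$ or the first step at which $\mathcal J>1$. The constants below do not depend on $s_0$.

Lemma 5 and (B.2) give $\int_0^sb_+\le C$. Since $\mathcal R\ge0$, Lemma 2 then gives $\int_0^sb_-\le C$. By (A.4), $\|D^\pm\|_{\rm op}\le C$. Taking traces in (A.4) and summing gives $\int_0^s\mathrm{tr}\,QD^\pm\le C$. Together with (B.2), this yields
$$\int_{s_0}^s\mathcal D\le C.\tag{B.3}$$

**Step 3: $D$ stays small if it starts small.** Put $w=\mathrm{tr}\,QD^2$. The matrix $D_{t+1}$ is known at step $t$, and its operator norm is at most $CL$ because $b\le C$. Hence Lemma 1 and (F3) give, w.o.p.,
$$\mathrm{tr}\,QD\Big|_{s_0}^s=\int_{s_0}^s\big(\mathrm{tr}\,\dot QD-\mathrm{tr}\,Q^2D+\kappa_dp\,b_+\big)+O(\varepsilon).$$
The omitted deterministic terms are $O(\Delta^2\bar aL)$ per step.

Also $\|\Gamma D\Gamma\|^2\le\mathrm{tr}\,\Gamma^4D^2\le\|D\|^2-\Delta w$. With the convention $0/0=0$, it follows that
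$$\delta\|D\|\le\Delta\Big(\kappa_db_+-\frac w{2\|D\|}\Big).$$
By (A.1), Lemma 4(a), $M^\top M\preceq Q$ and Cauchy–Schwarz,
$$\mathrm{tr}\,\dot QD=\langle V,MD\rangle+\mathrm{tr}\,DQ(D^+-D^-)+O(\varepsilon)\le\sqrt{3\mathcal Dw}+\varepsilon\le\frac{\gamma w}{2\|D\|}+\frac{3\mathcal D\|D\|}{2\gamma}+\varepsilon.$$
Let $\Psi=\mathrm{tr}\,QD+\gamma\|D\|$. Combining these three displays with (B.1) and (B.2),
$$\Psi(s)+\gamma\mathcal J(s)\le\Psi(s_0)+\varepsilon+2\gamma^{-2}\int_{s_0}^s\mathcal D\,\Psi.$$
Gronwall's inequality and (B.3) give $\mathcal J(s)\le C\|D(s_0)\|_{\rm op}+\varepsilon$.

**Step 4: $D$ starts small.** By (A.4), Lemma 4(b) and Lemma 5,
$$\|D(s_0)\|_{\rm op}\le\frac C{1+s_0}+\kappa\int_0^{s_0}\frac{1+s}{1+s_0}\,\big((q^2)'\big)_+\,ds+o(1).$$
The function $((q^2)')_+$ is integrable. So the bound is arbitrarily small for large $s_0$ and $d$, and $\mathcal J$ never reaches $1$.

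By (B.2) and (A.4), both $\int_{s_0}^sb_+$ and $\|D(s)\|_{\rm op}$ are then arbitrarily small. The three claims follow from Lemma 2, Lemma 4(a) and (B.3). They hold up to $TL$, because the risk stays below $1+\nu+\vartheta+o(1)<K$ for small $\vartheta$. ∎

## C A Lower Bound for Feature Emergence

Let $N$ consist of the first $k$ rows of $W$. Put
$$\omega=\kappa_d\rho/L^2,\qquad\Phi_k=\tfrac1m\log\det(1+NN^\top/\omega).$$
For $k\le r\wedge(1-\vartheta)m$, boundedness of $p$ and (F4) give
$$0\le\Phi_k\le\Phi_{k+1},\qquad\Phi_k\le\tfrac km\log\tfrac1\omega+C,\qquad\Phi_k(0)\ge\tfrac km\log\tfrac\rho\omega-C_\vartheta.\tag{C.1}$$
The next lemma uses the fact that noise pushes a rectangular matrix away from rank deficiency, as it does for Wishart processes [Bru].

**Lemma 6.** W.o.p., for each $\vartheta>0$, each $k\le r\wedge(1-\vartheta)m$ and each interval $[s_1,s_2]$ on which $\mathcal R\ge\vartheta$,
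$$\Phi_k(s_2)-\Phi_k(s_1)\ge\int_{s_1}^{s_2}\Big(\frac1m\sum_{j\le k}(a_j-\mu)-\mathrm{tr}\,X-\|B-\mu\|\Big)-C_\vartheta.$$

*Proof.* Define
$$G=(\omega+NN^\top)^{-1},\qquad U=G^{1/2}N,\qquad J=G^{1/2}\delta N,\qquad\Pi=U^\top U,\qquad g=\omega\,\mathrm{tr}\,G.$$
Then $0\preceq\Pi\preceq1$, $\mathrm{Tr}\,\Pi\le k$ and $g\in[0,1]$. By (F1), $\|J\|_F^2$ has size
$$\chi:=h^2m\,\mathrm{Tr}\,G=\tfrac12\Delta mL^2g\le\varepsilon.$$
So w.o.p. $\|J\|_F\le1/10$ at every step. Expanding $m\,\delta\Phi_k=\log\det(1+JU^\top+UJ^\top+JJ^\top)$ gives
$$m\,\delta\Phi_k\ge2\,\mathrm{Tr}\,JU^\top+\mathrm{Tr}\,J(1-\Pi)J^\top-\mathrm{Tr}\big[(JU^\top)^2\big]-C\|J\|_F^3.\tag{C.2}$$
We bound the four means in turn.

*First term.* With $A_k=\mathrm{diag}(a_1,\dots,a_k)$, the mean is $\Delta m\,[\mathrm{tr}\,A_k(1-\omega G)-\mathrm{tr}\,Q\Pi]$. Here
$$\mathrm{tr}(\omega A_kG)\le\|\omega G\|\le\sqrt g,\qquad\mathrm{tr}\,Q\Pi\le\mathrm{tr}\,X+\mu k/m+\|B-\mu\|.$$

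*Second term.* By (F1), (F2) and Lemma 4(b), the mean is at least
$$c\,\mathcal R\,h^2\,\mathrm{Tr}\,G\cdot\mathrm{Tr}\,Q(1-\Pi)\ge c\,\vartheta^2\Delta mLg.$$

*Third term.* Let $F=WN^\top G\,[\theta_1,\dots,\theta_k]^\top$. Then $0\le\mathrm{Tr}\,F\le m$ and $\|F\|_F^2\le\bar a\,\mathrm{Tr}\,G$. We have
$$\mathrm{Tr}\big[(JU^\top)^2\big]=h^2e^2\big((x^\top Fx)^2-2x^\top F^2x+\mathrm{Tr}\,F^2\big).$$
Its mean is at most $Ch^2(m^2+\bar a\,\mathrm{Tr}\,G)\le\Delta m\varepsilon$.

*Fourth term.* The mean of $\|J\|_F^3$ is at most $C\chi^{3/2}\le\Delta m\varepsilon$.

Since $c\vartheta^2Lg-\sqrt g\ge-C_\vartheta/L$, the means sum to the claimed bound. After division by $m$, the first term of (C.2) equals $\frac2mhe\,\mathrm{Tr}\,HF$ and has size $L\sqrt{\Delta\bar a}/m$. The others have size $\chi/m\le\Delta L^2$. So (F3) controls the fluctuations. ∎

## D Proofs for Main Results

### D.1 Proof of Proposition 1

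Let $\mu\ge0$ be any bounded nonincreasing function. The equation
$$\int_0^\tau(\ell(\tau)-\mu(\tau'))_+\,d\tau'=1\tag{D.1}$$
defines a unique continuous $\ell$, with $\mu(\tau)+1/\tau\le\ell(\tau)\le\sup\mu+1/\tau$. The lower bound shows that $\ell$ is strictly decreasing. This proves the stated properties of a solution of (3.2). Existence on each $(0,T]$ is obtained in Section D.2.

For uniqueness on $(0,T]$, let $\tau(z)$ be the inverse of a solution, with $\tau(\infty)=0$. Put $w^+=\sup\{z':\hat\mu(z')<w\}$. The layer-cake formula turns (3.2) into
$$(z-\hat\mu(z))\,\tau(z)=1+\int_{\hat\mu(z)}^z\tau(w^+)\,dw.$$
In this integral $w^+\ge z$. The inequality is strict for $w$ near $z$, because $\hat\mu(z')\le z'-1/T$ for all $z'\ge z$.

So the difference of two inverses, evaluated at $z$, is an average of its values on $[z,\infty]$ with positive weight on $(z,\infty]$. The difference is continuous and vanishes at $\infty$. Considering the largest maximizer of its absolute value shows that it is zero on the common domain. One inverse equals $T$ at the left end of that domain, so the solutions agree.

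While $\ell>\mu^\circ$, equation (3.2) reads $\tau\ell=1+\int_0^\tau\hat\mu(\ell)$. Hence $\tau\ell'=\hat\mu(\ell)-\ell$ almost everywhere. Integrating, with $\tau\ell\to1$ as $\tau\to0$, gives (3.3). ∎

### D.2 Proof of Theorem 1

Take $T$ larger than the time in the theorem, and intersect the w.o.p. events above. Choose an arbitrary outcome in this event for each $d$. It suffices to show that every subsequence has a further subsequence along which the claims hold. We now index processes by $\tau=s/L$.

**Step 1: limit points.** By Proposition 2 and Helly's theorem, along a subsequence $\mathcal R$ converges to a nonincreasing $\mathcal R_\infty\le1+\nu$ at all its continuity points. From here on $\mu$ denotes the limit $\kappa(\mathcal R_\infty+\sigma^2/2)$, which is less than $\sqrt\nu$. Define $\ell$ by (D.1).

We have $Q\succeq B\succeq\mu-o(1)$ at continuity points, and $\rho=e^{-L}$. So Lemma 4(c) gives the following at any times tending to $\tau$:
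$$\text{for each }z<\ell(\tau)\text{ there is }c>0\text{ with }\max_{j:\,a_j\le z}X_{jj}\le d^{-c}.\tag{D.2}$$
Define
$$u_\tau=1\wedge|\{a>\ell(\tau)\}|,\qquad\psi(\tau)=\int_0^{u_\tau}(a(u)-\mu(\tau))\,du.$$

**Step 2: an upper bound on the learned mass.** Note that $\mathrm{tr}(B-\mu)_+^3\le\mathrm{tr}\,Q(B-\mu)^2$. By Proposition 2, along a further subsequence and for almost every $\tau$,
$$\|V\|\to0,\qquad\mathrm{tr}\,Q(B-\mu)^2\to0,\qquad\|B-\mu\|\to0.$$
Fix such a continuity point $\tau$ with $|\{a=\ell(\tau)\}|=0$. Then $(A-\mu-X)M=V+M(B-\mu)$ tends to zero in $\|\cdot\|$. Pairing with $M$ gives $\|X\|^2=\mathrm{tr}(A-\mu)X+o(1)$. So by (A.3),
$$\mathcal R=1+\mu^2-\mathrm{tr}(A-\mu)X+o(1).$$

Let $\vartheta_d\to0$ sufficiently slowly, with $\vartheta_d\ge1/L$, and put $\Pi=X(X+\vartheta_d)^{-1}$. Multiply $(A-\mu-X)M$ on the right by $M^\top(X+\vartheta_d)^{-1}$, whose operator norm is at most $\vartheta_d^{-1/2}$. Since $X\Pi=X-\vartheta_d\Pi$, we get $\|X-(A-\mu)\Pi\|\to0$.

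Along a subsequence realizing $\limsup\mathrm{tr}\,X$, let $\pi$ be a weak limit of the step functions formed by the $\Pi_{jj}$. Then $0\le\pi\le1$. Also $\int\pi\le1$, because $\Pi$ has rank at most $m$. By (D.2), $\pi=0$ almost everywhere on $\{a\le\ell\}$. We obtain
$$\limsup\mathrm{tr}\,X=\int(a-\mu)\pi,\qquad\mathcal R_\infty=1+\mu^2-\int(a-\mu)^2\pi.$$
For every $w>0$,
$$\int_{\{a-\mu>w\}}\pi\le\big|[0,u_\tau]\cap\{a-\mu>w\}\big|.$$
Integrating against $dw$ and against $2w\,dw$ yields
$$\limsup\mathrm{tr}\,X\le\psi(\tau),\qquad\mathcal R_\infty(\tau)\ge\mathsf R(\ell(\tau),\mu(\tau)).\tag{D.3}$$
Equality in the first bound forces equality for almost every $w$, and hence in the second bound.

**Step 3: the matching lower bound.** Let $\tau$ be a continuity point with $\mathcal R_\infty(\tau)>0$. By Lemma 5 and Proposition 2, the risk is bounded below up to $\tau$. We claim
$$\liminf\int_0^\tau\mathrm{tr}\,X\ge\int_0^{u_\tau}\Big[\int_0^\tau(a(u)-\mu(\tau'))_+\,d\tau'-1\Big]du=\int_0^\tau\psi.\tag{D.4}$$
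The equality is Fubini's theorem. Indeed, by (D.1) the inner integral reaches $1$ exactly when $\ell$ reaches $a(u)$, and $a(u)>\mu$ afterwards.

For the inequality we may assume $u_\tau>0$. Suppose first that $\kappa>0$, so $\log(1/\omega)=L+o(L)$. Let $v:[0,\tau]\to[0,u_\tau)$ be a nondecreasing step function. Apply Lemma 6 with $k=\lfloor vm\rfloor$ on each of its intervals. By (C.1), the left sides sum to at most $u_\tau L+o(L)$. Dividing by $L$,
$$\liminf\int_0^\tau\mathrm{tr}\,X\ge\int_0^\tau\!\!\int_0^{v(\tau')}(a(u)-\mu(\tau'))\,du\,d\tau'-u_\tau.$$
Let $v$ approximate the nondecreasing function $u_\tau\wedge|\{a>\mu(\tau')\}|$ to get (D.4).

If $\kappa=0$, then $\mu=0$ and a constant $v$ suffices. The last two bounds of (C.1) show that $\Phi_k$ increases by at most $u_\tau L+C_\vartheta$, and (D.4) follows in the same way.

**Step 4: the risk curve.** Since $\mathrm{tr}\,X\le p$ is bounded, (D.4) and the reverse Fatou lemma force equality in (D.3) almost everywhere on $\{\mathcal R_\infty>0\}$. Where $\mathcal R_\infty=0$, the second bound is an equality because $\mathsf R\ge0$.

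Thus $\mu$ solves (3.1) with $z=\ell(\tau)$ for almost every $\tau$. Hence $\ell$ solves (3.2). This proves existence in Proposition 1, and uniqueness gives $\mathcal R_\infty=\mathcal R^\star$ almost everywhere.

At a regular $\tau$, $\mathsf R(z,\cdot)\to\mathsf R(\ell(\tau),\cdot)$ uniformly as $z\to\ell(\tau)$. Since the root of (3.1) is unique, $\mathcal R^\star$ is continuous at $\tau$. Near-monotonicity now gives $\mathcal R_n\to\mathcal R^\star(\tau)$. The bound on $\min_t\mathcal R_t$ follows from Lemma 5 before $s_0$ and from Proposition 2 afterwards.

**Step 5: alignment.** Work at step $n$. Put $\tilde a_j=(a_j-\mu)\mathbf 1\{a_j>\ell\}$ and $\tilde A=\mathrm{diag}(\tilde a_j)$, and let $\tilde a$ be the limiting profile. Let $P$ project onto the range of $X$, and $P^*$ onto the first $m$ coordinates.

By (D.2), regularity and $\|X\|\le C$, we have $\mathrm{tr}(A-\mu)X\le\mathrm{tr}\,\tilde AX+o(1)$. With $B\succeq\mu-o(1)$, equation (A.3) gives
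$$\mathcal R_n\ge1+\mu^2+\|B-\mu\|^2+\|X-\tilde AP\|^2-\frac1m\sum_j\tilde a_j^2P_{jj}-o(1).$$
The last sum is at most $\frac1m\sum_{j\le m}\tilde a_j^2$, which tends to $1+\mu^2-\mathcal R^\star$. By Step 4, both squared norms tend to zero. Moreover, every weak limit $\pi$ of $(P_{jj})$ satisfies $\int\tilde a^2\pi=\int_0^1\tilde a^2$. With $c=\tilde a(1+)^2$, this reads
$$\int|\tilde a^2-c|\,|\pi-\mathbf 1_{[0,1]}|+c\Big(1-\int\pi\Big)=0.$$
If $c>0$, the interval $\{\tilde a^2=c\}$ lies on one side of $1$ by hypothesis, so $\pi-\mathbf 1_{[0,1]}$ has constant sign and zero integral there. In all cases $\pi=\mathbf 1_{[0,1]}$ on $\{\tilde a>0\}$. Hence
$$\|\tilde A(P-P^*)\|^2=\frac1m\sum_j\tilde a_j^2|P_{jj}-P^*_{jj}|\to0,$$
and so $\|X-X^*\|\to0$ for $X^*=\tilde AP^*$.

Now $\mathcal A_n(j)=(MQ^{-1}M^\top)_{jj}$. For fixed $\vartheta\ge0$ with $\mu+\vartheta>0$, the resolvent identity gives
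$$\big\|M(Q+\vartheta)^{-1}M^\top-X^*(X^*+\mu+\vartheta)^{-1}\big\|\to0.$$
If $\mu>0$, take $\vartheta=0$. If $\mu=0$, letting $\vartheta\downarrow0$ handles the $j\le m$ with $a_j>\ell$. For the others, use (D.2), regularity and $\mathcal A_n(j)\le X_{jj}/\lambda_{\min}(Q)\le CLX_{jj}$. ∎

### D.3 Proof of Corollaries 1 and 2

If $\kappa=0$, then $\hat\mu=0$ and $\ell=1/\tau$. This gives the first claim of Corollary 1.

On its support, $a\ge a_{\min}=\sqrt{(1-2\alpha)\varphi}$. Let $\epsilon\le1\wedge a_{\min}$ and $\kappa=\epsilon/(8\nu)$, so $\mu^\circ\le\epsilon/4$. At $\tau=2/a_{\min}$ we have $\ell<a_{\min}$. Hence $\mathcal R^\star-\mathcal R_{\rm opt}\le(\mu^\circ)^2+2\mu^\circ<\epsilon$, which is the second claim.

The third claim follows from $\mathcal R^\star(\tau)\ge1-\int a^2\mathbf 1\{a>1/\tau\}$ with $\tau$ small, together with $\eta<4/d$.

In Corollary 2, $\ell=\mu^\circ+1/\tau$ until it reaches $\sqrt\varphi$. Afterwards $\mathsf R(\ell,0)=0$, so $\mu^\star=\mathcal R^\star=0$. Since $\tau=8\kappa c/\varphi$, the transition occurs at $c(\kappa)$. Writing $2\kappa=\sin\phi$ gives
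$$8\kappa(\sqrt\varphi-\mu^\circ)=4(\sqrt\varphi\sin\phi+\cos\phi-1).$$
The maximum is $4(\sqrt{1+\varphi}-1)$, attained at $\tan\phi=\sqrt\varphi$. ∎

### D.4 Proof of Theorem 2

Here $m$ is fixed and $\kappa_d\to0$. Stop when $p>3$. Before that time, (F1) gives $\mathbb E\|\delta W\|_F^2\le C\kappa_d\Delta$. For a coordinate projector $P$, the last part of Lemma 1 and (F3) give, w.o.p.,
$$Q^P(s)=Q^P(0)+\int_0^s\Big(W^\top PAW-\tfrac12(QQ^P+Q^PQ)+O(\kappa_d)\Big)+O(\varepsilon).$$
The $O(\kappa_d)$ term is positive semidefinite. Removing the $O(\varepsilon)$ term leaves a Lipschitz path, to which the differential inequalities below refer.

**Norms.** For $P=I$ we get $\dot p\le\|Q\|-\|Q\|^2+o(1)$, so $p$ never reaches $3$. We also get $\dot\lambda_{\min}\ge-\lambda_{\min}^2-\varepsilon$, so $\lambda_{\min}(Q)\ge c/L$.

**Unlearned features.** We have $\mathbb E\,\delta X_{jj}\le\Delta(a_jX_{jj}+C/d)$. The supermartingale maximal inequality gives $\sup_se^{-a_js}X_{jj}=O_{\mathbb P}(L/d)$ for each fixed $j$. Hence $\mathcal A_n(j)\le CLX_{jj}\to0$ for $k<j\le m$.

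Choose $\tau'<1/a_{k+1}^\infty$, with $\tau'>\tau$ if $k<m$ and $\tau'>1/a_k^\infty$ if $k=m$. Let $P$ project onto the coordinates after $k$, and put $v=\|Q^P\|_{\rm op}$. Since $Q\succeq Q^P$,
$$\dot v\le\|W^\top PAW\|_{\rm op}-v^2+o(1).$$
The first term is always at most $a_{k+1}v$. It is also at most $\sum_{k<j\le i}a_jX_{jj}+3m\,a_{i+1}$ for every $i>k$, hence uniformly $o_{\mathbb P}(1)$ for $s\le\tau'L$. By comparison,
$$v(s)\le1/s+a_{k+1}\mathbf 1\{s>\tau'L\}+o_{\mathbb P}(1).\tag{D.5}$$
This settles the case $k=0$.

**Learned features.** Let $N$ be the first $k$ rows of $W$, and put $Z=\mathrm{Tr}[(NN^\top)^{-1}]$. Then $Z(0)=O_{\mathbb P}(d)$. Fix a small $\vartheta>0$. Kill the process after $Z$ exceeds $d/\sqrt{\kappa_d}$, after the error in (D.5) exceeds $\vartheta$, or at a step with $\|\delta N\|_F>hd^{1/4}$. The last two events have vanishing probability.

On a surviving step $Z\|\delta N\|_F^2\le Cd^{-1/2}$, so Taylor's formula gives
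$$Z_{t+1}\le Z-2\,\mathrm{Tr}\big[(NN^\top)^{-2}\delta N\,N^\top\big]+CZ^2\|\delta N\|_F^2.$$
For $C\ge1$ the right side is nonnegative for every $\delta N$, so it also bounds the killed process. Using $Q=N^\top N+Q^P$,
$$\mathbb EZ_{t+1}\le Z+\Delta\big[(-a_k+v+C\sqrt{\kappa_d})Z+k\big].$$
The rate multiplying $Z$ is bounded. By (D.5), it is at most $-a_k^\infty+3\vartheta$ from some fixed time until $\tau'L$, and at most $-c$ afterwards.

By the maximal inequality, $Z$ reaches $d/\sqrt{\kappa_d}$ with conditional probability $O((Z(0)+L)\sqrt{\kappa_d}/d)$, which tends to zero. Moreover,
$$\mathbb E[Z(s)\mid W_0]\le CZ(0)\,e^{-(a_k^\infty-3\vartheta)(s\wedge\tau'L)}+C.$$
Choose $\vartheta$ with $(a_k^\infty-3\vartheta)(\tau\wedge\tau')>1$. Then for every fixed $s_1$, $Z=O_{\mathbb P}(1)$ at time $\Delta n-s_1$, with an asymptotic bound that does not depend on $s_1$.

**The final window.** During the last $s_1$ units of time, Doob's and Gronwall's inequalities keep $W$ within $o_{\mathbb P}(1)$ of the flow $\dot W=\frac12(A-WW^\top)W$. If $k<m$, then by (D.5) we may start this flow from $(I-P)W$. In either case it starts from $WW^\top=UU^\top$, where $U\in\mathbb R^{d\times k}$ is bounded and its top block $U_1$ satisfies $\|U_1^{-1}\|_F=O_{\mathbb P}(1)$.

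The flow has the closed form used in [MBB24, BEVW], which can be checked by differentiation:
$$WW^\top=e^{sA/2}U\,S^{-1}U^\top e^{sA/2},\qquad S=1+\int_0^sU^\top e^{s'A}U\,ds'.$$
Put $F=U_1^{-1}e^{-sA_k/2}$. Because $a_k^\infty>a_{k+1}^\infty$, as $s\to\infty$ we have $e^{sA/2}UF\to[\theta_1,\dots,\theta_k]$ and $F^\top SF\to A_k^{-1}$. The convergence is uniform in $d$ for bounded $U_1^{-1}$. Hence $WW^\top\to\sum_{j\le k}a_j\theta_j\theta_j^\top$.

Letting $d\to\infty$ and then $s_1\to\infty$ proves the first claim. For $j\le k$, the vector $W_nW_n^\top\theta_j/a_j$ lies in the column space of $W_n$ and approaches $\theta_j$. Thus $\mathcal A_n(j)\to1$. ∎
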